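# Diffusion LMS with Communication Delays: A Constant-Factor Comparison with the Delay-Free Stability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffusion LMS over networks whose links have arbitrary constant delays. Hua *et al.* showed that this strategy converges in the mean under the usual step-size bound, and in the mean square for unspecified small step-sizes. Here we ask how much of the exact mean-square stability range of the delay-free network survives the delays. For reversible combination weights and white regressors, we prove that a universal fraction survives, whatever the topology, the network size, the filter length and the delays. For arbitrary covariance matrices, the fraction depends only on the smallest self-weight. No small step-size approximation is used. Examples show that one-sample delays can halve the range of a symmetric network, and can divide the range of a directed network of $N$ identical agents by $N$, which is the worst case.

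## I. Introduction

Diffusion strategies let the agents of a network estimate a common parameter from streaming data by mixing their estimates with those of their neighbors [1], [2]. Mixing averages out gradient noise, so a network can use larger step-sizes than an isolated agent. For standard Gaussian regressors of length $M$, a single LMS filter is mean-square stable for $\mu<2/(M+2)$. A fully connected network of $N$ agents with equal weights is stable for $\mu<2N/(M+N+1)$.

Hua, Nassif, Richard, Wang and Sayed [3] analyzed diffusion LMS with link delays. Their Theorem 1 gives convergence in the mean when $0<\mu_k<2/\lambda_{\max}(R_k)$. Their Theorem 2 gives mean-square stability for sufficiently small step-sizes, after an approximation that drops the fourth moments of the data. It does not say how small the step-sizes must be, or whether this depends on the delays.

Explicit conditions are known in related settings. In [4], the bound $2/(M+2)$ is shown to suffice for standard Gaussian regressors under link failures. Agent-by-agent bounds are derived in [5] for synchronous diffusion and in [6] for random asynchronous events. In [7], deterministic adapt-then-combine gradient descent is shown to converge with step-sizes that do not depend on the delays. These conditions make each local update stable on its own, so they do not capture the range gained by cooperation. The spectral test of [8] is exact, but it must be recomputed for every delay pattern.

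In this work, we take the exact stability range of the delay-free *network* as the benchmark. To our knowledge, no comparison with this range that is uniform in the delays was previously available. The main findings are as follows.

- With reversible weights, stability without delays at step-sizes $\mu_k$ implies stability under all constant delays at step-sizes $c\mu_k$ (Theorem 1). For white regressors one can take $c=(1-2\delta)/5$, where $\delta=\max_k\mu_k\lambda_{\max}(R_k)<1/2$. In the fully connected example, the resulting guarantee exceeds the single-agent bound by a factor of order $\min\{M,N\}$.
- For white regressors, the same reduction keeps a weighted steady-state error at or below its delay-free value (Theorem 2).
- The constant $1/5$ cannot be raised above $1/2$, and no universal constant exists without reversibility (Theorem 3). Delays therefore do affect the mean-square stability condition.

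Section II presents the model and the algorithm. Section III contains the analysis, Section IV gives examples that limit further improvement, and Section V concludes. Proofs are collected in the appendices.

*Notations:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. The $M\times M$ blocks of a block matrix $X$ are $X_{k\ell}$, and $X_k=X_{kk}$. The symbol $\preceq$ is the semidefinite order on matrices. Between self-adjoint operators acting on matrices, $\le$ compares quadratic forms. An operator is *monotone* if it preserves positive semidefiniteness.

## II. Data Model and Diffusion Strategies

Each agent $k=1,\dots,N$ observes
$$d_{k,i}=x_{k,i}^\top w^*+v_{k,i},\qquad i\ge0,$$
where $w^*\in\mathbb R^M$ is unknown. Let $A=[a_{\ell k}]$ be a nonnegative left-stochastic matrix with $a_{\min}=\min_ka_{kk}>0$. The strategy of [3] is
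$$
\begin{aligned}
\psi_{k,i}&=w_{k,i-1}+\mu_kx_{k,i}(d_{k,i}-x_{k,i}^\top w_{k,i-1}),\\
w_{k,i}&=\sum_\ell a_{\ell k}\,\psi_{\ell,i-\tau_{\ell k}}.
\end{aligned}\tag{1}
$$
The delays $\tau=\{\tau_{\ell k}\}$ are arbitrary nonnegative integers with maximum $\Gamma$. The two directions of a link may have different delays. The choice $\tau=0$ gives the *delay-free network*.

## III. Performance Analysis

We work under the usual independence conditions.

**Assumption 1 (Independent data).** All variables $x_{k,i}$ and $v_{k,i}$ are independent, and their distributions do not depend on $i$. The regressors have finite fourth moments and $R_k=\mathbb E\,x_{k,i}x_{k,i}^\top\succ0$. The noise $v_{k,i}$ has mean zero and variance $\sigma_{v,k}^2$.

### A. Error Recursion

Let $\tilde w_{k,i}=w^*-w_{k,i}$ and $\tilde\psi_{k,i}=w^*-\psi_{k,i}$. As in [3], stack the $\tilde w_{k,i}$ with the last $\Gamma$ values of each $\tilde\psi_{k,i}$. This gives a recursion $\tilde w^e_i=\mathcal B_i\tilde w^e_{i-1}+\text{noise}$ with i.i.d. matrices $\mathcal B_i$. Put $\mathcal B=\mathbb E\mathcal B_i$ and $\mathcal F=\mathbb E\{\mathcal B_i^\top\otimes\mathcal B_i^\top\}$. By [3, Lemma 1 and Theorem 1], $\rho(\mathcal B)<1$ for every left-stochastic $A$ and every $\tau$ if
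$$0<\mu_k<2/\lambda_{\max}(R_k),\qquad k=1,\dots,N.\tag{2}$$

We call (1) *mean-square stable* if the exact matrix $\mathcal F$ satisfies $\rho(\mathcal F)<1$. The mean error then tends to zero and the second moments converge. The powers of $\mathcal F$ collect the second moments of the products $\mathcal B_i\cdots\mathcal B_0$. Hence stability is equivalent to $\sum_{k,i}\mathbb E\|\tilde w_{k,i}\|^2<\infty$ for $v=0$ and every initial state. The $\tilde\psi$ terms can be omitted here because $\mathbb E\|\tilde\psi_{k,i}\|^2$ is then at most a constant times $\mathbb E\|\tilde w_{k,i-1}\|^2$.

Fix positive numbers $p_k$, to be chosen later, and define
$$z_{k,i}=\sqrt{p_k}\,\tilde w_{k,i},\qquad s_{k\ell}=\sqrt{p_k/p_\ell}\;a_{\ell k},\qquad t_{k\ell}=1+\tau_{\ell k}.$$
Let $V$ and $D$ be block diagonal with $V_k=\mu_kR_k$ and $D_k=I-V_k$. For $i\ge\Gamma$,
$$z_{k,i}=\sum_\ell s_{k\ell}\big(D_\ell z_{\ell,i-t_{k\ell}}+\xi_{\ell,i+1-t_{k\ell}}\big),$$
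where
$$\xi_{k,i}=\mu_k(R_k-x_{k,i}x_{k,i}^\top)z_{k,i-1}-\sqrt{p_k}\,\mu_kx_{k,i}v_{k,i}.$$

A *walk* $\omega:k\to\ell$ of length $|\omega|=n\ge1$ is a sequence $k=k_0,k_1,\dots,k_n=\ell$ with every $s_{k_{h-1}k_h}>0$. Set
$$s(\omega)=\prod_{h=1}^ns_{k_{h-1}k_h},\qquad T(\omega)=\sum_{h=1}^nt_{k_{h-1}k_h},\qquad U_\omega=D_{k_1}\cdots D_{k_{n-1}},$$
with $U_\omega=I$ if $n=1$. Unrolling the recursion gives
$$z_{k,i}=\mathbb Ez_{k,i}+\sum_\ell\sum_{t=1}^{i+1}H_{k\ell}(t)\,\xi_{\ell,i+1-t},\qquad H_{k\ell}(t)=\sum_{\substack{\omega:k\to\ell\\T(\omega)=t}}s(\omega)U_\omega.\tag{3}$$

### B. Variance Relation

On symmetric block diagonal matrices, define the monotone operators
$$
\begin{aligned}
(\mathcal GX)_k&=\sum_{\ell,t}H_{k\ell}(t)X_\ell H_{k\ell}(t)^\top,\\
(\mathcal KX)_k&=\mu_k^2\,\mathbb E\{(x_{k,i}x_{k,i}^\top-R_k)X_k(x_{k,i}x_{k,i}^\top-R_k)\}.
\end{aligned}
$$
Let $\Omega$ be block diagonal with $\Omega_k=p_k\mu_k^2\sigma_{v,k}^2R_k$. We call $\rho(\mathcal{GK})$ the *loop gain*. The next lemma is the criterion of [8], adapted to (1).

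**Lemma 1.** *Suppose $\rho(\mathcal B)<1$. Then (1) is mean-square stable if and only if $\rho(\mathcal{GK})<1$. In that case, the block diagonal matrix $C$ with $C_k=\lim_i\mathbb Ez_{k,i}z_{k,i}^\top$ satisfies $C=\mathcal G(\mathcal KC+\Omega)$. Neither $R_k\succ0$ nor $a_{kk}>0$ is needed here.*

We also record a local condition. Its proof follows the convexity and maximum-norm arguments of [5], [7].

**Lemma 2.** *Suppose that, for each $k$, the operator*
$$\mathcal T_kX=\mathbb E\{(I-\mu_kx_{k,i}x_{k,i}^\top)X(I-\mu_kx_{k,i}x_{k,i}^\top)\}$$
*on symmetric matrices has spectral radius less than one. Then (1) is mean-square stable for every $A$ and every $\tau$.*

*Proofs:* See Appendix A.

### C. Mean-Square Stability

Our main result applies also when no agent satisfies the condition of Lemma 2.

**Assumption 2 (Reversible weights).** There are $p_k>0$ such that $p_ka_{\ell k}=p_\ell a_{k\ell}$ for all $k,\ell$.

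Every symmetric $A$ is reversible. So is the uniform rule $a_{\ell k}=1/|\mathcal N_k|$ on an undirected graph with neighborhoods $\mathcal N_k$, which is the rule simulated in [3]. With these $p_k$ we have $s_{k\ell}=s_{\ell k}$. The matrix $S=[s_{k\ell}]\otimes I_M$ is then symmetric and similar to $A^\top\otimes I_M$, so $\|S\|_2=1$.

The difficulty is visible in (3). Delays can give the same duration to walks of different lengths, and their contributions then add before being squared. The following lemma bounds this effect by quantities that contain no delays.

**Lemma 3.** *Let Assumption 2 hold and let $0\prec D\prec I$. For block diagonal $\Lambda\succeq0$, define*
$$b_n(k,\ell)=\sum_{\substack{\omega:k\to\ell\\|\omega|=n}}s(\omega)\big\|\Lambda_k^{1/2}U_\omega\Lambda_\ell^{1/2}\big\|,$$
$$B_1=\sum_{k,\ell}b_1(k,\ell)^2,\qquad B_2=\sum_{k,\ell}\sum_{n\ge2}b_n(k,\ell)^2.$$
*Then, for every $\tau$,*
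$$\langle\Lambda,\mathcal G\Lambda\rangle^{1/2}\le\sqrt{B_1}+2\sqrt{B_2}.$$

*Proof:* See Appendix B.

Define
$$\delta=\max_k\mu_k\lambda_{\max}(R_k),\qquad\gamma^2=\max_k\max_{\|X\|=1}\mu_k^2\,\mathbb E(x_{k,i}^\top Xx_{k,i})^2.$$

**Theorem 1 (Mean-square stability).** *Let Assumptions 1 and 2 hold. Suppose that the delay-free network is mean-square stable with step-sizes $\{\mu_k\}$, and that $\delta<1/2$. Then, for every $\tau$, algorithm (1) with step-sizes $\{c\mu_k\}$ is mean-square stable in each of the following cases.*

*(a) Every $R_k$ is a multiple of the identity, or all the matrices $\mu_kR_k$ are equal, and*
$$0<c\le\frac{1-2\delta}5.$$

*(b) The matrices $R_k$ are arbitrary, and*
$$0<c\le\min\Big\{\frac{1-2\delta}{10},\ \frac1{60\gamma}\Big\}.$$

*Moreover, the hypotheses imply $\gamma<1/a_{\min}$.*

*Proof:* See Appendix C.

The restriction $\delta<1/2$ costs only a constant factor. To see this, write $\mu_k=\mu u_k$ with fixed $u_k>0$, so that (2) reads $\mu<\bar\mu$. Let $\mu^\star(\tau)$ be the largest number in $[0,\bar\mu]$ such that (1) is mean-square stable for all $0<\mu<\mu^\star(\tau)$.

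**Corollary 1 (Stability range).** *Under Assumptions 1 and 2,*
$$\inf_\tau\mu^\star(\tau)\ge\frac{\mu^\star(0)}{80}\quad\text{in case (a)},\qquad\inf_\tau\mu^\star(\tau)\ge\frac{a_{\min}\,\mu^\star(0)}{480}\quad\text{in general}.$$
*In case (a), also $\inf_\tau\mu^\star(\tau)\ge\frac15\big(1-4\mu^\star(0)/\bar\mu\big)\mu^\star(0)$.*

*Proof:* We have $\delta=2\mu/\bar\mu$. If $\mu<\mu^\star(0)/8$, then $\delta<1/4$, and Theorem 1 applies with $c=1/10$ in case (a) and $c=a_{\min}/60$ in general. The last claim is trivial unless $\mu^\star(0)<\bar\mu/4$, and then it follows by letting $\mu\uparrow\mu^\star(0)$. ∎

### D. Steady-State Performance

Consider the weighted excess mean-square error
$$\zeta=\sum_kp_k^2\mu_k^2\sigma_{v,k}^2\,\lim_{i\to\infty}\mathbb E\{\tilde w_{k,i}^\top R_k\tilde w_{k,i}\}.$$
If $A$ is symmetric, $p_k=1$, and $\mu_k\sigma_{v,k}$ is the same for all agents, then $\zeta$ is a multiple of the network excess mean-square error. If also $R_k=\sigma^2I$, it is a multiple of the network mean-square deviation.

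**Theorem 2 (Steady-state error).** *In case (a) of Theorem 1, and for every $\tau$, the value of $\zeta$ for the delayed network with step-sizes $\{c\mu_k\}$ is at most its value for the delay-free network with step-sizes $\{\mu_k\}$. The same weights $p_k^2\mu_k^2\sigma_{v,k}^2$ are used in both.*

*Proof:* See Appendix D.

## IV. Examples

Take three agents with standard Gaussian regressors and a common step-size. Each gives weight $1/2$ to each of the other two. Clockwise links have no delay, and counterclockwise links have a delay of one sample. The formulas of Appendix E give the loop gains
$$\frac{\mu^2(M+1)}3\Big[\frac1{\mu(2-\mu)}+\frac2{4-(1-\mu)^2}\Big]\ \text{ without delays},\qquad\frac{\mu(M+1)}{3-\mu}\ \text{ with delays}.$$
For $M=100$ and $\mu=0.05$, these are about $0.92$ and $1.71$. The delays thus destabilize the network, although (2) only requires $\mu<2$. By continuity, the same happens with small positive self-weights.

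The next theorem shows which features of Theorem 1 are unavoidable. All of its examples have $a_{kk}>0$ and $\tau_{kk}=0$.

**Theorem 3 (Limits of the comparison).** *Let Assumption 1 hold.*

*(a) If all agents have the same regressor distribution and step-size, then $\mu^\star(\tau)\ge\mu^\star(0)/N$ for every left-stochastic $A$ and every $\tau$. For each $N\ge3$, the factor $1/N$ cannot be increased, even for standard Gaussian regressors, doubly stochastic weights and delays in $\{0,1\}$.*

*(b) The constant $1/5$ in Theorem 1(a) cannot be replaced by a number greater than $1/2$, even for $N=3$ and symmetric weights.*

*(c) For every $c\in(0,1]$, some reversible network with $N=3$, $M=2$ and $\delta<1/4$ is mean-square stable without delays at $\{\mu_k\}$, but not with suitable delays at $\{c\mu_k\}$. Hence the term involving $\gamma$ cannot be dropped from Theorem 1(b).*

*Proof:* See Appendix E.

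## V. Conclusion

We compared delayed diffusion LMS with the exact mean-square stability range of its delay-free counterpart. Delays can shrink this range. On reversible networks they shrink it by at most a constant factor, provided the regressors are white or the self-weights are bounded below. On directed networks of identical agents the worst factor is exactly $N$. We have not determined the best constant in Theorem 1(a), which lies between $1/5$ and $1/2$, and the proof does not cover time-varying delays.

## Appendix A: Proofs of Lemmas 1 and 2

We use the following facts from Perron–Frobenius theory on cones [9, Ch. 1]. Let $\mathcal O$ be a monotone operator on symmetric block diagonal matrices.

- $\rho(\mathcal O)$ is an eigenvalue with an eigenvector $X\succeq0$.
- If $\mathcal OX\succeq\alpha X$ for some nonzero $X\succeq0$, then $\rho(\mathcal O)\ge\alpha$.
- If $\mathcal OX\preceq\alpha X$ for some $X\succ0$, then $\rho(\mathcal O)\le\alpha$.

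In particular, adding a monotone operator cannot decrease the spectral radius.

*Lemma 1.* The $\xi_{k,i}$ have mean zero and are pairwise uncorrelated. Let $C^{(i)}$ be block diagonal with blocks $\mathbb Ez_{k,i}z_{k,i}^\top$. Then $\mathbb E\xi_{k,i}\xi_{k,i}^\top=(\mathcal KC^{(i-1)}+\Omega)_k$.

Take $v=0$ and set $\Sigma^{(n)}=\sum_{i=-1}^nC^{(i)}$. Let $\bar\Sigma$ be block diagonal with blocks $\sum_{i\ge-1}(\mathbb Ez_{k,i})(\mathbb Ez_{k,i})^\top$. Both $\bar\Sigma$ and $\mathcal G$ are finite because $\rho(\mathcal B)<1$. By (3),
$$\Sigma^{(n)}\preceq\bar\Sigma+\mathcal{GK}\Sigma^{(n)}.$$
If $\rho(\mathcal{GK})<1$, then $(I-\mathcal{GK})^{-1}$ is monotone. Hence $\Sigma^{(n)}$ is bounded and (1) is stable.

Conversely, suppose (1) is stable. The limit $\Sigma$ is then finite, and (3) gives $\Sigma=\bar\Sigma+\mathcal{GK}\Sigma$. Sum this identity over a basis of initial states. The terms $i=-1$ make the resulting $\bar\Sigma$ positive definite. So $\Sigma\succ0$ and $\mathcal{GK}\Sigma\preceq(1-\epsilon)\Sigma$ for some $\epsilon>0$, which gives $\rho(\mathcal{GK})<1$. The formula for $C$ follows by taking second moments in (3) and using dominated convergence. ∎

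*Lemma 2.* Take $v=0$ and $p_k=1$. Convexity of $z\mapsto zz^\top$ gives, for $i\ge\Gamma$,
$$C_k^{(i)}\preceq\sum_\ell a_{\ell k}\,\mathcal T_\ell C_\ell^{(i-t_{k\ell})}.$$
Each $\mathcal T_\ell$ is self-adjoint, so its operator norm is at most $r=\max_\ell\rho(\mathcal T_\ell)<1$. The Frobenius norm is increasing on positive semidefinite matrices. Therefore
$$\|C^{(i)}_k\|\le r\max_\ell\max_{1\le t\le\Gamma+1}\|C_\ell^{(i-t)}\|,$$
and the second moments decay geometrically. ∎

## Appendix B: Proof of Lemma 3

Joining two walks with a common endpoint into one walk is a standard device for collisions of reversible random walks; see, e.g., [10]. The use of reversibility against arbitrary scheduling of two walkers goes back to [11]. Here we cut each walk at a uniformly chosen interior point and count time backwards on one part.

For $\omega:k\to\ell$, put $W_\omega=s(\omega)\Lambda_k^{1/2}U_\omega\Lambda_\ell^{1/2}$. Then
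$$\langle\Lambda,\mathcal G\Lambda\rangle=\sum_{k,\ell,t}\Big\|\sum_{\omega:k\to\ell,\ T(\omega)=t}W_\omega\Big\|^2.$$
Let $S_\theta$ have blocks $s_{k\ell}e^{j\theta t_{k\ell}}I_M$. Its entries have the same moduli as those of $S$, so $\|S_\theta\|_2\le1$. Set
$$Q=D^{1/2}S_\theta D^{1/2},\qquad E_1=\Lambda^{1/2}S_\theta D^{1/2},\qquad E_2=D^{1/2}S_\theta\Lambda^{1/2}.$$
All series below converge absolutely because $\|D\|_2<1$.

The $(k,\ell)$ block of $E_1(I-Q)^{-1}E_2$ is the sum of $W_\omega e^{j\theta T(\omega)}$ over walks $k\to\ell$ of length at least two. Separate the walks of length one by the triangle inequality. By Parseval's identity, it remains to prove
$$\frac1{2\pi}\int_0^{2\pi}\|E_1(I-Q)^{-1}E_2\|^2\,d\theta\le4B_2.\tag{4}$$

Let $G_r=(I-rQ)^{-1}$. Since $G_r^2=\sum_m(m+1)r^mQ^m$, we have $(I-Q)^{-1}=\int_0^1G_r^2\,dr$. Define the Hermitian matrices
$$\Psi=\int_0^1E_1G_rG_r^*E_1^*\,dr,\qquad\Phi=\int_0^1E_2^*G_r^*G_rE_2\,dr.$$
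By cyclicity of the trace,
$$\|E_1(I-Q)^{-1}E_2\|^2=\int_0^1\!\!\int_0^1\mathrm{Tr}\big[(G_{r'}^*E_1^*E_1G_r)(G_rE_2E_2^*G_{r'}^*)\big]\,dr\,dr'.$$
The squared Frobenius norms of the two factors in parentheses integrate to $\mathrm{Tr}\,\Psi^2$ and $\mathrm{Tr}\,\Phi^2$. The Cauchy–Schwarz inequality therefore gives
$$\|E_1(I-Q)^{-1}E_2\|^2\le\|\Psi\|\,\|\Phi\|.\tag{5}$$

Expanding the resolvents,
$$\Phi=\sum_{a,b\ge0}\frac{\Lambda^{1/2}(S_\theta^*D)^{a+1}(S_\theta D)^bS_\theta\Lambda^{1/2}}{a+b+1}.$$
By reversibility, the $(k,\ell)$ block of $S_\theta^*$ is $s_{k\ell}e^{-j\theta t_{\ell k}}I_M$. With $n=a+b+2$ and $m=a+1$, we obtain
$$\Phi_{k\ell}=\sum_{\substack{\omega:k\to\ell\\|\omega|\ge2}}W_\omega\,\varphi_\omega(\theta),\qquad\varphi_\omega(\theta)=\frac1{n-1}\sum_{m=1}^{n-1}e^{j\theta T_m(\omega)},$$
where $n=|\omega|$ and
$$T_m(\omega)=\sum_{h>m}t_{k_{h-1}k_h}-\sum_{h\le m}t_{k_hk_{h-1}}.$$

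The integers $T_m(\omega)$ strictly decrease with $m$. If $\omega$ and $\omega'$ have lengths $n$ and $n'$, then $\varphi_\omega$ and $\varphi_{\omega'}$ share at most $\min\{n,n'\}-1$ frequencies. Hence
$$0\le\frac1{2\pi}\int_0^{2\pi}\varphi_\omega\overline{\varphi_{\omega'}}\,d\theta\le\frac1{\max\{n,n'\}-1}.$$
It follows that
$$\frac1{2\pi}\int_0^{2\pi}\|\Phi\|^2d\theta\le\sum_{k,\ell}\sum_{n,n'\ge2}\frac{b_n(k,\ell)\,b_{n'}(k,\ell)}{\max\{n,n'\}-1}\le4B_2.$$
The last step is the inequality $\sum_{m,m'\ge1}y_my_{m'}/\max\{m,m'\}\le4\sum_my_m^2$ [12, Theorem 341].

For $\Psi$, the roles of $S_\theta$ and $S_\theta^*$ are exchanged. The frequencies then strictly increase with $m$, and the same bound holds. Integrating (5) proves (4). ∎

## Appendix C: Proof of Theorem 1

Here $V$, $\mathcal K$ and $\Omega$ refer to the step-sizes $\mu_k$. The operator $\mathcal G_c$, the matrix $D=I-cV$ and the quantities of Lemma 3 refer to the delayed network with step-sizes $c\mu_k$. These step-sizes satisfy (2). By Lemma 1, we must show $c^2\rho(\mathcal G_c\mathcal K)<1$.

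**Step 1: A consequence of delay-free stability.** On all real $NM\times NM$ matrices, define the self-adjoint operators
$$\mathcal SX=SXS,\qquad\mathcal VX=VX+XV,\qquad\mathcal E=I-\mathcal S,\qquad\mathcal W=\mathcal E+\frac{\mathcal V}{1-2\delta}.$$
Then $\mathcal E\ge0$, $0<\mathcal V\le2\delta I$ and $\mathcal W>0$. Let $\mathcal LX$ be block diagonal with
$$(\mathcal LX)_k=\mu_k^2\,\mathbb E\{x_{k,i}x_{k,i}^\top X_kx_{k,i}x_{k,i}^\top\}.$$
This operator is self-adjoint and monotone. It satisfies $0\le\mathcal L\le\gamma^2I$, and $\gamma^2$ is its largest eigenvalue.

Without delays, the full matrix $\mathbb Ez_iz_i^\top$ evolves by $X\mapsto\mathcal S(\mathcal TX+\Omega)$. Here $\mathcal T$ is the sum of $I-\mathcal V+\mathcal L$ and the operator that sends $X_{k\ell}$ to $V_kX_{k\ell}V_\ell$ for $k\ne\ell$ and annihilates the diagonal blocks. Thus $\mathcal T$ is self-adjoint, and
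$$\mathcal T\ge I-\mathcal V+\mathcal L>0,\qquad\rho_0:=\rho(\mathcal{ST})<1.\tag{6}$$
Since $\mathcal{ST}$ is similar to $\mathcal T^{1/2}\mathcal S\mathcal T^{1/2}$, we get
$$\mathcal S\le\rho_0\mathcal T^{-1}\le\rho_0(I-\mathcal V+\mathcal L)^{-1}.$$

Let $Z$ satisfy $\langle Z,\mathcal LZ\rangle=1$, and put $\Lambda=\mathcal LZ$. For any $Y$,
$$
\begin{aligned}
&\langle Y+\Lambda,(I-\mathcal V+\mathcal L)^{-1}(Y+\Lambda)\rangle\\
&\quad=\max_X\big\{2\langle Y,X\rangle-\langle X,(I-\mathcal V)X\rangle+2\langle\mathcal LZ,X\rangle-\langle X,\mathcal LX\rangle\big\}\\
&\quad\le\langle Y,(I-\mathcal V)^{-1}Y\rangle+1,
\end{aligned}
$$
by maximizing the two pairs of terms separately. Also $(I-\mathcal V)^{-1}\le I+\mathcal V/(1-2\delta)$. Combining these bounds gives
$$\langle\Lambda,\mathcal S\Lambda\rangle+2\langle\mathcal S\Lambda,Y\rangle-\langle Y,\mathcal WY\rangle\le\rho_0.$$
The choice $Y=\mathcal W^{-1}\mathcal S\Lambda$ yields
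$$\langle\Lambda,\mathcal S\Lambda\rangle+\chi^2<1,\qquad\chi^2:=\langle\mathcal S\Lambda,\mathcal W^{-1}\mathcal S\Lambda\rangle.\tag{7}$$

Take for $Z$ a top eigenvector of $\mathcal L$ supported on a single block $k$. Then $\langle\Lambda,\mathcal S\Lambda\rangle=a_{kk}^2\gamma^2$, so (7) proves $\gamma<1/a_{\min}$.

**Step 2: Reduction to Lemma 3.** On block diagonal matrices, $\mathcal L-\mathcal K$ is the monotone map $X_k\mapsto V_kX_kV_k$. It therefore suffices to prove $c^2\varrho<1$ for $\varrho=\rho(\mathcal G_c\mathcal L)$.

Assume $\varrho>0$, and let $Z\succeq0$ be a corresponding eigenvector. Then $\Lambda=\mathcal LZ\succeq0$ is nonzero, and we may normalize $\langle Z,\mathcal LZ\rangle=1$. Since $\mathcal G_c\Lambda=\varrho Z$, we have $\varrho=\langle\Lambda,\mathcal G_c\Lambda\rangle$. Moreover $B_1=\langle\Lambda,\mathcal S\Lambda\rangle$. Lemma 3 and (7) give
$$c\sqrt\varrho\le c\sqrt{B_1}+2c\sqrt{B_2},\qquad B_1+\chi^2<1.\tag{8}$$

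**Step 3: Case (a).** For walks with given length and endpoints, the matrices $U_\omega$ are positive multiples of a single matrix. With $\mathcal DX=DXD$, it follows that
$$\sum_{k,\ell}b_n(k,\ell)^2=\|\Lambda^{1/2}S(DS)^{n-1}\Lambda^{1/2}\|^2=\langle\Lambda,\mathcal S(\mathcal{DS})^{n-1}\Lambda\rangle.$$
Summing over $n\ge2$ gives $B_2=\langle\mathcal S\Lambda,(\mathcal D^{-1}-\mathcal S)^{-1}\mathcal S\Lambda\rangle$. Diagonalizing $V$ shows that $\mathcal D^{-1}\ge I+c\mathcal V$. Hence
$$\mathcal D^{-1}-\mathcal S\ge\mathcal E+c\mathcal V\ge c(1-2\delta)\mathcal W,$$
and $B_2\le\chi^2/(c(1-2\delta))$. By (8) and Cauchy–Schwarz,
$$c^2\varrho<c^2+\frac{4c}{1-2\delta}\le\frac1{25}+\frac45<1.$$

**Step 4: Case (b).** The products $U_\omega$ may now cancel one another. We first bound $B_2$ through an operator without cancellation. Let $(\mathcal D'X)_{k\ell}=D_kX_{k\ell}D_k$. By Cauchy–Schwarz,
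$$b_n(k,\ell)^2\le\Big(\sum_{\omega'}s(\omega')\Big)\sum_\omega s(\omega)\,\mathrm{Tr}(\Lambda_kU_\omega\Lambda_\ell U_\omega^\top),$$
where both sums run over walks $k\to\ell$ of length $n$. Summed over $k$ and $\ell$, the right side equals $\langle\Lambda,\mathcal S(\mathcal D'\mathcal S)^{n-1}\Lambda\rangle$: the row index follows $\omega$ and the column index follows $\omega'$. Define
$$X=\sum_{n\ge1}(\mathcal D'\mathcal S)^n\Lambda,\qquad\nu^2=\langle\mathcal S\Lambda,X\rangle.$$
Then $B_2\le\nu^2$, and every block of $X$ is symmetric and positive semidefinite. We also have $(\mathcal D'^{-1}-\mathcal S)X=\mathcal S\Lambda$. Taking the inner product with $X$ and diagonalizing each $V_k$ gives
$$\nu^2\ge\langle X,\mathcal EX\rangle+2c\sum_{k,\ell}\mathrm{Tr}(V_kX_{k\ell}^2).\tag{9}$$

Next we turn $X$ into a test matrix for $\mathcal W$. For $P,P'\succeq0$, let
$$\mathsf m(P,P')=\sqrt2\,P\,(P^2+P'^2)^{-1/2}P',$$
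where the inverse is the Moore–Penrose inverse. This map is positively homogeneous and satisfies
$$\mathsf m(P,P)=P,\qquad\mathsf m(P',P)=\mathsf m(P,P')^\top,\qquad\mathsf m(P,P')\,\mathsf m(P,P')^\top\preceq2P^2.\tag{10}$$
The last relation holds because $(P^2+P'^2)^{-1/2}P'$ is a contraction. It also satisfies
$$\|\mathsf m(P,P')-\mathsf m(O,O')\|^2\le2\big(\|P-O\|^2+\|P'-O'\|^2\big).\tag{11}$$
To see this, let $K=\begin{bmatrix}P&P'\\0&0\end{bmatrix}$ and $|K|=(K^\top K)^{1/2}=K^\top(KK^\top)^{-1/2}K$. The off-diagonal blocks of $|K|$ are $\mathsf m(P,P')/\sqrt2$ and its transpose. So (11) follows from the Araki–Yamagami inequality $\||K|-|K'|\|\le\sqrt2\,\|K-K'\|$, valid for all square matrices [13, Theorem 1].

Set $Y_{k\ell}=\mathsf m(X_{k\ell},X_{\ell k})$. Then $Y$ is symmetric and has the same diagonal blocks as $X$. Put $g_{k\ell}=\sqrt{p_kp_\ell}$. Since $\sum_{k'}s_{kk'}\sqrt{p_{k'}}=\sqrt{p_k}$, every matrix $F$ satisfies
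$$\langle F,\mathcal EF\rangle=\frac12\sum_{k,\ell,k',\ell'}s_{kk'}s_{\ell\ell'}\,g_{k\ell}\,g_{k'\ell'}\Big\|\frac{F_{k\ell}}{g_{k\ell}}-\frac{F_{k'\ell'}}{g_{k'\ell'}}\Big\|^2.$$
This expression is unchanged when each $F_{k\ell}$ is replaced by $F_{\ell k}$. Homogeneity and (11) thus give
$$\langle Y,\mathcal EY\rangle\le4\langle X,\mathcal EX\rangle.\tag{12}$$
By (10),
$$\langle Y,\mathcal VY\rangle=2\sum_{k,\ell}\mathrm{Tr}(V_kY_{k\ell}Y_{k\ell}^\top)\le4\sum_{k,\ell}\mathrm{Tr}(V_kX_{k\ell}^2).$$
Together with (9) and $c\le1/2$, these bounds imply
$$\langle Y,\mathcal WY\rangle\le\frac{2\nu^2}{c(1-2\delta)}.\tag{13}$$

Since $\Lambda$ is block diagonal, $\langle\Lambda,X-Y\rangle=0$. Therefore
$$\nu^2=\langle\mathcal S\Lambda,Y\rangle-\langle\Lambda,\mathcal E(X-Y)\rangle.$$
The first term is at most $\chi\langle Y,\mathcal WY\rangle^{1/2}$. For the second, note that $\langle\Lambda,\mathcal E\Lambda\rangle=\|\Lambda\|^2-B_1\le\gamma^2$. Also $\langle X-Y,\mathcal E(X-Y)\rangle^{1/2}\le3\nu$ by (9) and (12). So the second term is at most $3\gamma\nu$ in absolute value. Using (13),
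$$\sqrt{B_2}\le\nu\le\sqrt{\frac2{c(1-2\delta)}}\;\chi+3\gamma.$$
Substituting in (8) and applying Cauchy–Schwarz,
$$c\sqrt\varrho<\sqrt{c^2+\frac{8c}{1-2\delta}}+6c\gamma\le\sqrt{0.81}+0.1=1.\qquad∎$$

## Appendix D: Proof of Theorem 2

Without delays, the weighted error is
$$\zeta_0=\sum_{n\ge0}\langle\Omega,(\mathcal{ST})^n\mathcal S\Omega\rangle,$$
a sum of nonnegative terms. Choose $\alpha>0$ with $\alpha\zeta_0<1$. Add the operator $X\mapsto\alpha\langle\Omega,X\rangle\Omega$ to both $\mathcal T$ and $\mathcal L$, and call the results $\mathcal T_\alpha$ and $\mathcal L_\alpha$.

An eigenvalue $\lambda$ of $\mathcal{ST}_\alpha$ with $|\lambda|\ge1$ would satisfy
$$1=\alpha\langle\Omega,(\lambda I-\mathcal{ST})^{-1}\mathcal S\Omega\rangle.$$
By the Neumann series, the right side has modulus at most $\alpha\zeta_0<1$. So (6) holds for $\mathcal T_\alpha$ and $\mathcal L_\alpha$. Moreover, $\mathcal L_\alpha$ is self-adjoint, nonnegative and monotone, and has block diagonal values. These are the only properties used to derive (7) and in Steps 2 and 3. Hence $c^2\rho(\mathcal G_c\mathcal L_\alpha)<1$.

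By Lemma 1, the delayed network has $C=c^2\mathcal G_c(\mathcal KC+\Omega)$ and weighted error $\langle\Omega,C\rangle$. If $\alpha\langle\Omega,C\rangle\ge1$, then $C\ne0$ and $C\preceq c^2\mathcal G_c\mathcal L_\alpha C$, which contradicts the spectral bound. Thus $\langle\Omega,C\rangle<1/\alpha$ whenever $1/\alpha>\zeta_0$. ∎

## Appendix E: Proof of Theorem 3

We take $p_k=1$. For fixed delays, the loop gain is continuous in the weights and in the regressor moments wherever $\rho(\mathcal B)<1$.

**Lower bound in (a).** Let $\mu<\mu^\star(0)$, and let $R$ be the common covariance. On symmetric $M\times M$ matrices, let $\mathcal D_\mu X=(I-\mu R)X(I-\mu R)$, and let $\mathcal K_\mu$ be one block of $\mathcal K$. Let $X\succeq0$ be an eigenvector of $(I-\mathcal D_\mu)^{-1}\mathcal K_\mu$ for its spectral radius $\varrho$.

Without delays, $H_{k\ell}(t)=[A^t]_{\ell k}(I-\mu R)^{t-1}$, and $\sum_\ell[A^t]_{\ell k}^2\ge1/N$. Hence
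$$\mathcal{GK}(I_N\otimes X)\succeq(\varrho/N)\,I_N\otimes X,$$
and Lemma 1 gives $\varrho<N$. It follows that $\mathcal K_\mu<N(I-\mathcal D_\mu)$, and so
$$\mathcal K_{\mu/N}=N^{-2}\mathcal K_\mu<N^{-1}(I-\mathcal D_\mu)\le I-\mathcal D_{\mu/N}.$$
The monotone self-adjoint operator $\mathcal D_{\mu/N}+\mathcal K_{\mu/N}$ therefore has spectral radius less than one. Lemma 2 gives stability at $\mu/N$ for every $\tau$.

**Sharpness in (a), and part (b).** Use standard Gaussian regressors, and put $\beta=1-\mu$. Fix $0<q<1$. Agent $k$ gives weight $1-q$ to agent $k+1$ and weight $q$ to agent $k+2$, modulo $N$.

Here $\mathcal KI=\mu^2(M+1)I$ and $H_{k\ell}(t)=h_{k\ell}(t)I$ with scalar $h_{k\ell}(t)$. For rotation-invariant delays, $I$ is an eigenvector of $\mathcal{GK}$. The loop gain is then $\mu^2(M+1)J$, where $J=\sum_{\ell,t}h_{k\ell}(t)^2$.

Without delays, let $\lambda_m$ be the eigenvalues of the circulant matrix $A$. Only the eigenvalue $1$ has modulus one, and it is simple. Therefore
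$$J=\frac1N\sum_m\frac{|\lambda_m|^2}{1-\beta^2|\lambda_m|^2}=\frac1{N\mu(2-\mu)}+O(1).$$
The remainder is uniform in $\mu\in(0,1]$. It stays uniform when $A$ is replaced by $(1-\epsilon)A+\epsilon I$ with $\epsilon$ small. Thus, for any $\alpha<2N$ and all large $M$, the delay-free network is stable for every $\mu\le\alpha/M$.

Now delay each link from $k+2$ to $k$ by one sample. The duration of a walk then equals its displacement modulo $N$. For each $t$, at most one $h_{k\ell}(t)$ is nonzero, and
$$\sum_{\ell,t}h_{k\ell}(t)z^t=\frac{f(z)}{1-\beta f(z)},\qquad f(z)=(1-q)z+qz^2.$$
Parseval's identity and the variance formula for a second-order autoregression give
$$1+\beta^2J=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|1-\beta f(e^{j\theta})|^2}=\frac{1-\beta q}{(1+\beta q)(1-\beta)(1+\beta-2\beta q)}.$$
So $\mu J\to1/(2(1+q))$ as $\mu\to0$. For any $\alpha'>2(1+q)$ and all large $M$, the loop gain at $\mu=\alpha'/M$ exceeds one. Once $M$ is fixed, this persists after adding small undelayed self-weights.

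The ratio $\mu^\star(\tau)/\mu^\star(0)$ can therefore be made smaller than any number above $(1+q)/N$. Letting $q\to0$ proves (a). For $N=3$ and $q=1/2$, the matrix $A$ is symmetric and $(1+q)/N=1/2$. Since $\delta=\alpha/M\to0$, this proves (b). In this case $J=1/(\mu(3-\mu))$, as used in Section IV.

**Part (c).** We build a degenerate example and then perturb it. Take $\mu_k=1/8$ and $\phi\in(0,\pi/2)$ with $\sin\phi<c/2$. With independent random signs, let
$$x_{1,i}=\pm(\cos\phi,\sin\phi)^\top,\qquad x_{2,i}=\pm(\cos\phi,-\sin\phi)^\top.$$
Let $x_{3,i}=y_ie_1$, where $y_i$ is symmetric, $\mathbb Ey_i^2=1$ and $\mathbb Ey_i^4=1+\kappa$. Use the weights
$$a_{13}=a_{23}=\tfrac12,\quad a_{31}=a_{32}=\epsilon,\quad a_{12}=a_{21}=\tfrac\eta2,\quad a_{11}=a_{22}=1-\tfrac\eta2-\epsilon.$$
They are reversible with respect to $(1,1,2\epsilon)$. Only agent 3 contributes to $\mathcal K$. At a common step-size $\mu\in\{1/8,c/8\}$, the loop gain is
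$$\mu^2\kappa\sum_t\big(e_1^\top H_{33}(t)e_1\big)^2.\tag{14}$$

At $\epsilon=0$, agents 1 and 2 form a closed subnetwork, in which we put no delays. Let $\hat D$ and $\hat S$ be its matrices $D$ and $S$. For $k,\ell\in\{1,2\}$, let $f_{k\ell}(n)=e_1^\top[\hat D(\hat S\hat D)^n]_{k\ell}\,e_1$ for $n\ge0$, and $f_{k\ell}(n)=0$ for $n<0$.

The subspaces $\{(z,\pm\,\mathrm{diag}(1,-1)z)\}$ are invariant under $\hat D$ and $\hat S$. This gives $f_{11}=f_{22}$, $f_{12}=f_{21}$, and
$$f_\pm(n):=f_{11}(n)\pm f_{12}(n)=e_1^\top D_1(S_\pm D_1)^ne_1,$$
where $S_+=I-\eta e_2e_2^\top$ and $S_-=I-\eta e_1e_1^\top$.

The matrix $D_1$ has eigenvalues $1-\mu$ and $1$, the latter with eigenvector $(-\sin\phi,\cos\phi)^\top$. By first-order perturbation, the top eigenvalues of $D_1^{1/2}S_\pm D_1^{1/2}$ are $1-\eta\cos^2\phi+O(\eta^2)$ and $1-\eta\sin^2\phi+O(\eta^2)$, respectively. Their coefficients in $f_\pm$ tend to $\sin^2\phi$. For both step-sizes, as $\eta\to0$,
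$$\|f_+\|_{\ell^2}^2\sim\frac{\sin^4\phi}{2\eta\cos^2\phi},\qquad\|f_-\|_{\ell^2}^2\sim\frac{\sin^2\phi}{2\eta}.\tag{15}$$

Fix a small $\eta>0$ and the delays. The mean recursion is stable at $\epsilon=0$, since agent 3 then only receives from the stable subnetwork. It is therefore stable for small $\epsilon$, and its transfer function is smooth in $\epsilon$ on the unit circle. Keeping the first-order term gives, in $\ell^2$ as $\epsilon\to0$,
$$\frac2\epsilon\,e_1^\top H_{33}(t)e_1\ \longrightarrow\ \sum_{k,\ell\in\{1,2\}}f_{k\ell}(t-2-\tau_{k3}-\tau_{3\ell}).$$
Without delays, the squared norm of this limit is $4\|f_+\|_{\ell^2}^2$. With $\tau_{23}=n$, $\tau_{32}=2n$ and no other delays, the four terms become orthogonal as $n\to\infty$. The squared norm then tends to $\|f_+\|_{\ell^2}^2+\|f_-\|_{\ell^2}^2$.

Consider the ratio of the delayed gain at $c/8$ to the delay-free gain at $1/8$. Let $\epsilon\to0$, then $n\to\infty$, then $\eta\to0$. By (14) and (15), the ratio tends to $c^2/(4\sin^2\phi)>1$. Fix parameters for which it exceeds one, and choose $\kappa$ so that $1$ lies strictly between the two gains.

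Finally, replace $A$ by $(1-\epsilon')A+\epsilon'I$ with $\epsilon'$ small, and add a small independent white Gaussian term to each regressor. This preserves reversibility and both strict inequalities. It also gives $R_k\succ0$, $a_{kk}>0$ and $\delta<1/4$. ∎
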